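\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\avec}{\boldsymbol{a}}
\newcommand{\bvec}{\boldsymbol{b}}
\newcommand{\zvec}{\boldsymbol{z}}
\newcommand{\phivec}{\boldsymbol{\phi}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A Double-Counting Proof of Linear Q-Function Decomposition\\
for Factored Action Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an action consists of several sub-actions, reinforcement learning (RL) methods often model the Q-function as a sum with one term per sub-action. Tang et al.\ proved that this model is exact if the transitions, rewards and policy factor through state abstractions. In this work, we prove their theorem by double counting. We compare two groups of episodes that are assembled from the same independent pieces and therefore earn the same expected total return. That equality is the decomposition. The proof uses no Bellman equation, no induction on value functions and no component values. It treats any number of sub-actions and any discount factor in $[0,1]$, including undiscounted problems in which the component values used by earlier proofs diverge. It also shows that the variance and the entropic risk of the return decompose.
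\end{abstract}

\section{Introduction}

A single decision often bundles several choices. A clinician treating sepsis, for instance, decides at once on antibiotics, vasopressors and ventilation. Learning a separate value for every bundle is costly, so it is useful to know when the value of a bundle is a sum of values for its parts. The main theorem of \citet{tang2022} gives sufficient conditions for this, and does not require the state space to be a product.

Existing derivations of such results construct a value function for each part and then check that these functions add up. The check is made by induction through the Bellman equation \citep{tang2022} or by expanding a matrix inverse in tensor products \citep{chen2025}. However, the theorem does not mention the values of the parts, and under its hypotheses they need not exist.

In this work, we prove the theorem without them. Consider two cohorts of $D$ patients who all start in the same state (Figure~\ref{fig:cohorts}). In the first, one patient receives all $D$ treatments and the others receive none. In the second, each patient receives a different one of the treatments. Under the conditions of the theorem, each treatment sets off its own independent process, and the cohort's total reward does not depend on which patient carries which process. The two cohorts thus have the same expected return, which expresses the value of the bundle as a sum. After making this argument precise, we show what is gained by avoiding component values, derive a consequence for risk, and compare the proof with earlier ones.

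\begin{figure}[h]
\centering
\begin{tabular}{l ccc c ccc}
\toprule
 & \multicolumn{3}{c}{(a) Cohort I} & \qquad & \multicolumn{3}{c}{(b) Cohort II}\\
\midrule
Episode 1 & $\boxed{a_1}$ & $\boxed{a_2}$ & $\boxed{a_3}$ & & $\boxed{a_1}$ & $b_2$ & $b_3$\\
Episode 2 & $b_1$ & $b_2$ & $b_3$ & & $b_1$ & $\boxed{a_2}$ & $b_3$\\
Episode 3 & $b_1$ & $b_2$ & $b_3$ & & $b_1$ & $b_2$ & $\boxed{a_3}$\\
\bottomrule
\end{tabular}
\caption{First actions in the two cohorts for $D=3$, where $\bvec$ is a reference action such as ``no treatment.'' Counting rewards by rows gives Q-values. Counting by columns shows that (a) and (b) have the same expected total.}
\label{fig:cohorts}
\end{figure}

\section{Problem Setup}

We work with a Markov decision process (MDP) that has finite or countable state and action spaces $\Scal$ and $\Acal$, transition probabilities $p(s'|s,\avec)$, rewards $r(s,\avec)$ and discount factor $\gamma\in[0,1]$. An \emph{episode from $(s,\avec)$} begins with $(s_1,\avec_1)=(s,\avec)$ and draws all later actions from a policy $\pi$. Its return is $G=\sum_{t\ge1}\gamma^{t-1}r(s_t,\avec_t)$, and $Q^\pi(s,\avec)=\mathbb{E}[G]$. We assume only that $Q^\pi$ exists: from each $(s,\avec)$, the series converges almost surely and has a finite mean. Rewards need not be bounded.

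\subsection{Factored Action Spaces}

Actions are vectors $\avec=[a_1,\dots,a_D]$ in $\Acal=\Acal_1\times\dots\times\Acal_D$. We fix an arbitrary reference action $\bvec\in\Acal$ and write
\[
\avec^{(d)}=[b_1,\dots,b_{d-1},\,a_d,\,b_{d+1},\dots,b_D].
\]
Note that $\avec^{(d)}$ depends on $\avec$ only through $a_d$.

\subsection{Linear Decomposition and State Abstractions}

We say that $Q^\pi$ \emph{decomposes linearly} if there are functions $q_d:\Scal\times\Acal_d\to\mathbb{R}$ with
\begin{equation}\label{eq:decomp}
Q^\pi(s,\avec)=\sum_{d=1}^D q_d(s,a_d)\qquad\text{for all } s,\avec.
\end{equation}
A \emph{state abstraction} is a map $\phi_d:\Scal\to\Zcal_d$. Given one for each $d$, we put $\phivec=[\phi_1,\dots,\phi_D]$, $\zvec=\phivec(s)$ and $\zvec'=\phivec(s')$. The map $\phivec$ need be neither injective nor surjective. We call the sequence $(\phi_d(s_t),a_{t,d})_{t\ge1}$ the \emph{$d$-th strand} of an episode.

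\section{Theoretical Analyses}

We begin with the theorem and its complete proof. We then ask why component values are best avoided, what else the argument yields, and how it compares with earlier proofs. The two supplementary results are proved in Appendix~\ref{app:details} and are not used for the theorem.

\subsection{Sufficient Conditions for Zero Bias, by Double Counting}

The following is Theorem~1 of \citet{tang2022}, with an explicit formula for the summands added.

\begin{theorem}\label{thm:main}
Suppose there are abstractions $\phi_d$, transition kernels $p_d:\Zcal_d\times\Acal_d\to\Delta(\Zcal_d)$, rewards $r_d:\Zcal_d\times\Acal_d\to\mathbb{R}$ and policies $\pi_d:\Zcal_d\to\Delta(\Acal_d)$ such that, for all $s,\avec,s'$,
\begin{align}
\textstyle\sum_{\tilde s:\,\phivec(\tilde s)=\zvec'}p(\tilde s|s,\avec)
  &=\textstyle\prod_{d=1}^D p_d(z_d'|z_d,a_d),\label{eq:p}\\
r(s,\avec)&=\textstyle\sum_{d=1}^D r_d(z_d,a_d),\label{eq:r}\\
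\pi(\avec|s)&=\textstyle\prod_{d=1}^D\pi_d(a_d|z_d).\label{eq:pi}
\end{align}
Then $Q^\pi$ decomposes linearly, with $q_d(s,a_d)=Q^\pi(s,\avec^{(d)})-\frac{D-1}{D}\,Q^\pi(s,\bvec)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the strands are independent.} Given any history ending in $(s,\avec)$, Eqns.~\eqref{eq:p} and \eqref{eq:pi} say that the next abstract state and action are $(\zvec',\avec')$ with probability
\[
\prod_{d=1}^D p_d(z_d'|z_d,a_d)\,\pi_d(a_d'|z_d').
\]
(The pairs with $\zvec'\in\phivec(\Scal)$ already carry total mass $1$, so the formula correctly gives $0$ for all other pairs.) This is the transition law of $D$ independent Markov chains. Hence the strands of an episode are independent, and the law of the $d$-th strand is determined by its starting point.

\emph{Step 2: count twice.} Fix $(s,\avec)$ and form two cohorts, each of $D$ independent episodes starting in $s$, with first actions
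\[
\text{I:}\quad \avec,\bvec,\dots,\bvec
\qquad\qquad
\text{II:}\quad \avec^{(1)},\avec^{(2)},\dots,\avec^{(D)}.
\]
Either cohort has $D^2$ independent strands: for each $d$, one $d$-th strand starts at $(z_d,a_d)$ and the other $D-1$ start at $(z_d,b_d)$. By Eqn.~\eqref{eq:r}, a cohort's total reward at each time is the sum of the rewards $r_d$ of its strands, however these are grouped into episodes. So the sequence of total rewards has the same law in both cohorts, and therefore so does the total return. Taking expectations,
\begin{equation}\label{eq:count}
Q^\pi(s,\avec)+(D-1)\,Q^\pi(s,\bvec)=\sum_{d=1}^D Q^\pi(s,\avec^{(d)}),
\end{equation}
which is the stated decomposition.
\end{proof}

\begin{remark}
One may prefer to define $Q^\pi$ as the limit of the expected $h$-step returns. Step~2 matches the laws of the entire reward sequences, so Eqn.~\eqref{eq:count} holds for every $h$-step Q-function, and hence under that definition too.
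\end{remark}

\begin{example}[Two-dimensional chain]
In Example~1 of \citet{tang2022}, the actions $\swarrow,\nwarrow,\searrow,\nearrow$ have values $1.8,\,1.9,\,1.9,\,2$ at the state $s_{0,0}$. Take $\avec={\nearrow}$ and $\bvec={\swarrow}$. Cohort~II then begins with $\searrow$ and $\nwarrow$. Each cohort opens with one move left, one right, one down and one up, and Eqn.~\eqref{eq:count} reads $2+1.8=1.9+1.9$.
\end{example}

\subsection{Why Not Add the Values of the Strands?}\label{sec:why}

After Step~1, it is tempting to let $q_d$ be the expected return of the $d$-th strand and appeal to linearity of expectation. This is the familiar argument for parallel MDPs. It is valid when those component values exist, for instance when $\gamma<1$ and every $r_d$ is bounded. It does not cover the whole theorem.

\begin{proposition}\label{prop:diverge}
There are an MDP with bounded rewards and $\gamma=1$, a policy, and abstractions satisfying the conditions of Theorem~\ref{thm:main}, such that the return of every episode converges absolutely, while the return of every strand diverges for every choice of the $r_d$ in Eqn.~\eqref{eq:r}.
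\end{proposition}

The construction (Appendix~\ref{app:diverge}) pairs a slowly fading benefit with a slowly fading harm. Step~2 is unaffected, because it regroups finitely many terms at each time and forms infinite sums only for whole episodes.

\subsection{What Else Decomposes?}

Step~2 gives an equality of distributions, so the mean can be replaced by other statistics that add over independent sums (Appendix~\ref{app:risk}).

\begin{corollary}\label{cor:risk}
Under the conditions of Theorem~\ref{thm:main}, the variance $\operatorname{Var}(G)$ and the entropic risk $\lambda^{-1}\log\mathbb{E}[e^{\lambda G}]$, $\lambda\ne0$, each decompose as in Eqn.~\eqref{eq:decomp} as functions of the starting pair $(s,\avec)$, provided they are finite for all starting pairs.
\end{corollary}

\subsection{Is This Proof Simpler?}

The proof in \citep[Appendix~B.2]{tang2022} is written for $D=2$. It introduces $h$-step Q-functions and state values together with their components, and inducts on $h$ through the Bellman equation. The inductive step expands one double sum over sub-actions and another over abstract states, and the proof ends by letting $h\to\infty$. In the setting of Proposition~\ref{prop:diverge}, the components have no finite limit. That last step can be completed, but it takes the additional fact that functions of the form~\eqref{eq:decomp} are closed under pointwise limits.

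The shortest worked-out alternative that we know is that of \citet{chen2025}. It writes $Q^\pi=(I-\gamma P^\pi)^{-1}r$, expands the inverse as a series, iterates a tensor-product identity inside each term, and sums the series again. It is given for finite product state spaces and $\gamma<1$. To reach Theorem~\ref{thm:main}, it would still need our Step~1 to pass to abstract states, and a further argument for $\gamma=1$.

Our proof keeps only the one-step calculation that reads off the hypotheses. Everything else is replaced by the observation that the two arrays in Figure~\ref{fig:cohorts} have the same entries in each column. Table~\ref{tab:compare} summarizes the comparison.

\begin{table}[h]
\centering
\small
\caption{What each proof uses, and what it covers as written.}
\label{tab:compare}
\begin{tabular}{lccc}
\toprule
 & Tang et al.\ \citep{tang2022} & Chen and Peng \citep{chen2025} & This work\\
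\midrule
Uses the Bellman equation or its inverse? & yes & yes & no\\
Constructs component values? & yes & yes & no\\
Takes a limit or series of components? & yes & yes & no\\
\midrule
Covers state abstractions? & yes & no & yes\\
Covers divergent component values? & with an extra step & no & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

Theorem~\ref{thm:main} is due to \citet{tang2022}, as is the intuition that its conditions make the MDP behave like $D$ parallel MDPs. That the values of parallel processes add is folklore. \citet{cheikhi2024}, for example, record it in one line for finite product state spaces, taking the component values as given; this is the argument of Section~\ref{sec:why}, and it does not address abstractions or divergent components. \citet{rebello2023} use the abstracted trajectories that we call strands to build importance sampling estimators, with Theorem~\ref{thm:main} as their starting point. In contrast, we use the strands to prove the theorem.

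Other work changes the hypotheses. \citet{chen2025} allow certain dependent components and characterize when a decomposition into local values holds for all local rewards, while \citet{lee2025} study sub-actions with separate effects in MDPs that are not fully separable. Our Step~2 uses independence and does not replace those results.

Finally, the ingredients of our proof have clear precedents. Step~1 is an instance of lumpability of Markov chains \citep{kemeny1960}. Comparing two collections of vectors with the same coordinate marginals, and recovering additive terms from a reference point, is the classical device of additive utility theory \citep{fishburn1965}. Exchanging independent subprocesses between samples is used for data augmentation by \citet{pitis2020}. Our contribution is to combine these ideas into a proof of Theorem~\ref{thm:main}; we are not aware of an earlier proof along these lines.

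\section{Conclusion}

We proved the linear decomposition of the Q-function by counting the rewards of the same strands in two ways. The argument has two short steps, needs no convergence assumption beyond the existence of $Q^\pi$, and gives each summand explicitly in terms of $Q^\pi$ itself. Because it compares distributions of returns, it also justifies linear decompositions of variance and entropic risk, which may be useful in safety-critical domains such as healthcare.

\begin{thebibliography}{9}

\bibitem[Tang et~al.(2022)]{tang2022}
S.~Tang, M.~Makar, M.~W. Sjoding, F.~Doshi-Velez, and J.~Wiens.
Leveraging factored action spaces for efficient offline reinforcement learning in healthcare.
In \emph{NeurIPS}, 2022. arXiv:2305.01738.

\bibitem[Chen and Peng(2025)]{chen2025}
S.~Chen and T.~Peng.
Multi-agent Markov entanglement. arXiv:2506.02385, 2025.

\bibitem[Cheikhi and Russo(2024)]{cheikhi2024}
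D.~Cheikhi and D.~Russo.
On the limited representational power of value functions and its links to statistical (in)efficiency. arXiv:2403.07136, 2024.

\bibitem[Rebello et~al.(2023)]{rebello2023}
A.~Rebello, S.~Tang, J.~Wiens, and S.~Parbhoo.
Leveraging factored action spaces for off-policy evaluation. arXiv:2307.07014, 2023.

\bibitem[Lee et~al.(2025)]{lee2025}
J.~Lee, T.~Gao, E.~Nelson, M.~Liu, D.~Bhattacharjya, and S.~Lu.
Q-function decomposition with intervention semantics for factored action spaces.
In \emph{AISTATS}, 2025. arXiv:2504.21326.

\bibitem[Kemeny and Snell(1960)]{kemeny1960}
J.~G. Kemeny and J.~L. Snell.
\emph{Finite Markov Chains}. Van Nostrand, 1960.

\bibitem[Fishburn(1965)]{fishburn1965}
P.~C. Fishburn.
Independence in utility theory with whole product sets.
\emph{Operations Research}, 13(1):28--45, 1965.

\bibitem[Pitis et~al.(2020)]{pitis2020}
S.~Pitis, E.~Creager, and A.~Garg.
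Counterfactual data augmentation using locally factored dynamics.
In \emph{NeurIPS}, 2020. arXiv:2007.02863.

\end{thebibliography}

\appendix

\section{Proofs of the Supplementary Results}\label{app:details}

\subsection{Divergent Component Values (Proposition~\ref{prop:diverge})}\label{app:diverge}

\begin{proof}
Let $\Scal=\{1,2,\dots\}^2$, let $\phi_1,\phi_2$ be the coordinate maps, and let $\Acal_1=\Acal_2=\{0,1\}$. Each coordinate moves deterministically from $z_d$ to $z_d+a_d+1$. The reward is $1/z_1-1/z_2$, the policy always selects $[0,0]$, and $\gamma=1$. Eqns.~\eqref{eq:p}--\eqref{eq:pi} hold by construction. With $m=z_1+a_1$ and $n=z_2+a_2$, the return from $(\zvec,\avec)$ is
\[
\frac1{z_1}-\frac1{z_2}+\sum_{k\ge1}\Big(\frac1{m+k}-\frac1{n+k}\Big).
\]
The $k$-th term has absolute value at most $|n-m|/k^2$, so the series converges absolutely.

Now let $r_1,r_2$ be any functions satisfying Eqn.~\eqref{eq:r}. Then
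\[
r_1(z_1,a_1)-1/z_1=-r_2(z_2,a_2)-1/z_2
\qquad\text{for all } z_1,a_1,z_2,a_2 .
\]
The two sides share no variable, so both equal a constant $c$. Apart from their first terms, the returns of the two strands are $\sum_{k\ge1}\big(c+\frac1{m+k}\big)$ and $-\sum_{k\ge1}\big(c+\frac1{n+k}\big)$. If $c\neq0$, the terms do not tend to zero. If $c=0$, the series are harmonic up to sign. Both therefore diverge.
\end{proof}

\subsection{Variance and Entropic Risk (Corollary~\ref{cor:risk})}\label{app:risk}

\begin{proof}
Let $\rho(s,\avec)$ denote either statistic of the return from $(s,\avec)$. Both statistics depend only on the law of a random variable, and both add over independent summands. For entropic risk, this is the identity $\mathbb{E}[e^{\lambda(X+Y)}]=\mathbb{E}[e^{\lambda X}]\,\mathbb{E}[e^{\lambda Y}]$. By Step~2, the total returns of the two cohorts have the same law, and each is a sum of $D$ independent episode returns. Hence
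\[
\rho(s,\avec)+(D-1)\,\rho(s,\bvec)=\sum_{d=1}^D\rho(s,\avec^{(d)}),
\]
and the required summands are $\rho(s,\avec^{(d)})-\frac{D-1}{D}\,\rho(s,\bvec)$.
\end{proof}

\end{document}
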